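\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lrv}{\operatorname{lrv}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{\bf Phase-corrected Model Average Estimator for Average Treatment Effects without Error Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust rank-based model averaging ({\sf RRMA}) estimator of Lv and Li (2026) fits the counterfactual robustly, but its limit theorem has a bias under mis-specification and needs a finite error variance after treatment. We remove both restrictions by changing its last step. The residuals before and after treatment are compared through a location functional that is additive under convolution and has bounded influence. The resulting estimator of the average treatment effect (ATE) is asymptotically normal around the true ATE even if every candidate model is wrong, the effects vary over time, and the outcomes contain independent asymmetric noise with no moments. With $n$ post-treatment periods, noise of tail index $\alpha<2$ and exponential tails otherwise, its error is of order $(\log n)^{1-\alpha/2}/\sqrt n$. Under stable noise, the error of {\sf RRMA} and of existing bias corrections is at least of order $n^{1/\alpha-1}$. We prove that the new rate is minimax. We also find the minimax rates for bounded effects, for effects with finitely many moments, and for effects that depend arbitrarily on the noise.
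\end{abstract}

\noindent{\it Keywords:} Characteristic function, Heavy tails, Minimax rate, Model average, Synthetic control.

\section{Introduction}

We study a panel in which one unit is treated from some date onwards and the other units are never treated. The target is the average treatment effect (ATE) on that unit. Its untreated outcomes after that date are unobserved and must be predicted from the controls.

The synthetic control method of \cite{AG03} and the panel approach of \cite{HCW12} make this prediction by a linear combination of control outcomes. \cite{LB17} and \cite{L20} give limit theory for the resulting estimators. \cite{LL26} instead average $S$ rank regressions, each with at most $\bar p$ controls. With $T_1$ periods before treatment and $T_2$ after, their Theorem 3 states that this {\sf RRMA} estimator is $\sqrt{T_2}$-asymptotically normal around the ATE \emph{plus an approximation bias}. Their Theorem 6 removes the bias if the errors are symmetric and some candidate contains the true model. Both theorems assume bounded controls, smooth error densities, $S\bar p^4\log T_1=o(T_1)$, and a central limit theorem with finite variance for the post-treatment errors.

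When the errors have enough moments, the bias has a known remedy, which is to subtract the mean of held-out pre-treatment residuals. \cite{CWZ} prove asymptotic normality of such a correction under mis-specification with more than two error moments, and \cite{VB23} apply it to ensembles. Heavy tails after treatment are a harder problem. Each estimator above is the post-treatment mean of the treated outcome minus a quantity computed from other data. If that outcome contains independent symmetric $\alpha$-stable noise, the estimation error contains an independent stable term of scale $T_2^{1/\alpha-1}$. All these estimators are therefore inconsistent under Cauchy noise. In the simulations of \cite{LL26}, the heavy-tailed errors occur only before treatment.

Standard robust tools do not settle the matter. A mean cannot be estimated uniformly faster than $T_2^{1/\alpha-1}$ from $\alpha\in(1,2)$ moments \citep{DLLO16}. Medians and Hodges--Lehmann shifts do not in general estimate the ATE when the effects are skewed. The robust methods of \cite{GDKS} and \cite{ABCIP} are built for a constant or parametrically specified effect.

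This paper makes three contributions. First, we construct a correction of {\sf RRMA} that is asymptotically normal with no bias, together with a confidence interval (Theorem \ref{th1} and Proposition \ref{pr3}). It allows an arbitrary independent noise to be added to the usual finite-moment model, and the fitted coefficients and model weights need not converge. Second, when the remaining terms have exponential tails, the rate is within a factor $\log T_2$ of the parametric rate, however heavy the noise. If the noise has finite variance, the asymptotic variance is that of the mean correction. Third, we determine the minimax rate, including logarithmic factors, for four classes of effects (Theorems \ref{th2} and \ref{th3}). We are not aware of earlier results of these kinds for heterogeneous effects under infinite-variance errors.

Several ingredients are borrowed. \cite{HSC97} and \cite{BS11} use independence and deconvolution in programme evaluation. \cite{N97} deconvolves with a separate error sample, and \cite{BC09} estimate linear functionals in convolution models. The phase of the empirical characteristic function is used by \cite{K80} for the location of a stable law and by \cite{DH16} to remove symmetric noise. \cite{B21} uses the empirical characteristic function for robust mean estimation. Our weights are classical finite-difference weights \citep{F88}, and one lower bound uses moment matching as in \cite{CL11}. All proofs are in the Supplementary Material at the end of the paper.

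\section{Methodology}

\subsection{Notation}

Let $Y_{1t}(1)$ and $Y_{1t}(0)$ be the potential outcomes of the treated unit, and let $\bm X_t$ collect the control outcomes. We observe $Y_{1t}=Y_{1t}(0)$ for $t\le T_1$ and $Y_{1t}=Y_{1t}(1)$ for $T_1<t\le T$. The effect at time $t>T_1$ is $\Delta_{1t}=Y_{1t}(1)-Y_{1t}(0)$, and the ATE is $\Delta_1=\E\Delta_{1t}$.

Write $n=T_2=T-T_1$. Limits are taken as $n\to\infty$, and the distribution of the data may change with $n$. We write $\|\cdot\|_q$ for the $L_q$ norm and $\lrv(\xi_t)=\sum_{k\in\mathbb Z}\operatorname{Cov}(\xi_t,\xi_{t+k})$ for the long-run variance. Logarithms and arguments are principal values. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

\subsection{Model set-up}

For a fixed predictor $\mu$, which may be mis-specified, we decompose the untreated residual as
\begin{equation}\label{model}
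U_t=Y_{1t}(0)-\mu(\bm X_t)=\zeta_t+V_t .
\end{equation}
Put $W_t=V_t$ before treatment and $W_t=V_t+\Delta_{1t}$ after it. The observed residual is
\[
R_t=Y_{1t}-\mu(\bm X_t)=\zeta_t+W_t .
\]
The noise $\zeta_t$ will be independent of $W_t$ and need have no moments. The term $W_t$ will have moments, and the dependence between $V_t$ and $\Delta_{1t}$ is unrestricted.

Three cases show the scope of \eqref{model}. With $\zeta_t=0$, it is the usual finite-moment model and involves no independence. In the linear model of \cite{LL26}, with an error independent of $(\bm X_t,\Delta_{1t})$, we take $\zeta_t$ to be that error and $V_t$ to be the approximation error of $\mu$. The effect may then depend on the controls. If $\Delta_{1t}$ is independent of the untreated outcomes, we may take $V_t=0$, and then no unit's outcome needs a moment.

\subsection{Phase correction of the rank-based model average}

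Compute the {\sf RRMA} predictor $\hat\mu=\sum_{s=1}^S\hat w_s\hat\mu^{(s)}$ from the first $m$ periods. Here $\hat\mu^{(s)}$ is the rank regression fit of the $s$th candidate and $\hat w_s$ is its cross-validated weight. Our proofs use only the conditions listed in Section \ref{sec3}, so other fits are allowed too. After a gap of $\ell$ periods, set
\[
\mathcal I_0=\{m+\ell+1,\ldots,T_1\},\qquad \mathcal I_1=\{T_1+1,\ldots,T\},\qquad n_d=|\mathcal I_d|.
\]
We assume $cn\le n_0\le n^2$. This can be arranged whenever $T_2=O(T_1)$, as \cite{LL26} also assume. The empirical characteristic functions of the residuals are
\[
\hat\varphi_d(\omega)=\frac1{n_d}\sum_{t\in\mathcal I_d}\exp\big[\ii\omega\{Y_{1t}-\hat\mu(\bm X_t)\}\big],\qquad d=0,1 .
\]

A mean is the derivative at zero of the phase $\arg\varphi$ of a characteristic function $\varphi$. We replace the derivative by a finite difference of high order. For an integer $J\ge1$ and a step $h>0$, put $\omega_j=(2j-1)h$ and
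\begin{equation}\label{weights}
\Lambda(\varphi)=\frac1h\sum_{j=1}^Jb_j\arg\varphi(\omega_j),\qquad
b_j=\frac{(-1)^{j-1}}{(2j-1)^2}\,\frac{\{(2J-1)!!\}^2}{4^{J-1}(J-j)!\,(J+j-1)!}.
\end{equation}
The proposed estimator is
\begin{equation}\label{est}
\hat\Delta_1=\Lambda(\hat\varphi_1)-\Lambda(\hat\varphi_0).
\end{equation}
Phases add under convolution, so the contribution of $\zeta_t$ cancels exactly from the population version of \eqref{est}, even if $\zeta_t$ has no mean. The finite difference has to be accurate only for $W_t$. Section \ref{sec32} also uses the variant
\[
\tilde\Delta_1=\frac1h\sum_{j=1}^Jb_j\im\frac{\hat\varphi_1(\omega_j)}{\hat\varphi_0(\omega_j)} .
\]
Either estimator is set to zero if it is undefined.

\section{Theoretical results}\label{sec3}

\subsection{Asymptotic properties when the errors may have no moments}

For a fixed $\mu$, let $\varphi_d$ be the characteristic function of $R_t$, $t\in\mathcal I_d$. The influence function of $\Lambda$ at $\varphi_d$ is
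\begin{equation}\label{psi}
\psi_d(x)=\frac1h\sum_{j=1}^Jb_j\im\frac{e^{\ii\omega_jx}-\varphi_d(\omega_j)}{\varphi_d(\omega_j)} .
\end{equation}
For $t\in\mathcal I_d$, let $\sigma_d^2=\lrv\{\psi_d(R_t)\}$ and $v_d^2=\Var\{\psi_d(R_t)\}$. Put
\[
\sigma^2=\sigma_1^2+(n/n_0)\sigma_0^2,\qquad v^2=v_1^2+(n/n_0)v_0^2 .
\]
In statements about the estimators, these quantities are evaluated at $\mu=\hat\mu$. We use the conditions below. Every assumption involving $\mu$ is imposed uniformly over the class $\mathcal G$ in (A2).

\begin{enumerate}
\item[(A1)] The observations $(Y_{1t},\bm X_t)$ before and after treatment are stretches of two strictly stationary processes. These processes and the whole observed sequence have $\rho$-mixing (maximal correlation) coefficients $\rho(k)\le C_0\lambda^k$, for fixed $C_0$ and $\lambda<1$.
\item[(A2)] There is a nonrandom class $\mathcal G=\mathcal G_n$ with $\Pr(\hat\mu\in\mathcal G)\to1$. Moreover $\ell\to\infty$, and either $\log|\mathcal G|=o(\ell)$ or the $\beta$-mixing coefficient of the observed sequence at lag $\ell$ tends to zero.
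\item[(A3)] In \eqref{model}, $\zeta_t$ is independent of $W_t$, and their laws are constant on each $\mathcal I_d$. The mean $\E V_t$ is the same on $\mathcal I_0$ and $\mathcal I_1$. The two laws of $\zeta_t$ are either identical or both symmetric about zero. For a fixed $M$, $\Pr(|\zeta_t|>M)\le1/8$ and $\E|W_t|\le M$.
\item[(A4)] For some fixed $K$, $1+v^2=O(\sigma^2\log^Kn)$.
\end{enumerate}

Condition (A1) is the exponential $\rho$-mixing by which \cite{LL26} interpret their Condition (C5), with strict stationarity. We derive the central limit theorem from it. Under the second option in (A2), there is no restriction on $S$, $\bar p$ or the number of controls. For the first option, take fixed candidate index sets and round the averaged coefficients to a grid of size polynomial in $T_1$. Then $\log|\mathcal G|=O(S\bar p\log T_1)$, so $S\bar p\log T_1=o(T_1)$ permits a gap $\ell=o(T_1)$. Condition (A3) bounds only one quantile of $|\zeta_t|$. Its symmetric option covers the simulation designs of \cite{LL26}, where the error law changes at the treatment date. Condition (A4) excludes degeneracy; see Remark \ref{rk1}.

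Throughout, the tuning parameters satisfy
\begin{equation}\label{tune}
48MJh\le1 .
\end{equation}

\begin{proposition}\label{pr1}
Let $W$ have characteristic function $\varphi$, and let \eqref{tune} hold.
\begin{enumerate}
\item[(a)] If $\E e^{|W|/M}\le2$, then $|\Lambda(\varphi)-\E W|\le CMJ\,12^{-2J}$.
\item[(b)] If $\|W\|_q\le M$ with $2\le q<\infty$, and $J=\lceil(q-1)/2\rceil$, then $|\Lambda(\varphi)-\E W|\le C_qM^qh^{q-1}$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{pr2}
Under (A1), (A3) and \eqref{tune}, we have $\sigma\le Cv$ and $v\le C/h$. Moreover:
\begin{enumerate}
\item[(a)] If $\Pr(|\zeta_t|>x)\le Cx^{-\alpha}$ for some $\alpha\in[0,2)$, and $\E W_t^2\le C$, then $v\le Ch^{\alpha/2-1}$.
\item[(b)] If the variables $R_t^2$ are uniformly integrable and $h\to0$, then $v=O(1)$ and $\sigma_d^2=\lrv(R_t)+o(1)$ for $t\in\mathcal I_d$.
\item[(c)] Suppose that after treatment $R_t$ is the sum of two independent processes, one of which is i.i.d.\ with finite Fisher information $I$ for location. Then $\sigma^2\ge1/I$.
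\end{enumerate}
\end{proposition}

\begin{thm}\label{th1}
Assume (A1)--(A4) and \eqref{tune}, and let $h\ge n^{-1/2+\eta}$ for a fixed $\eta\in(0,1/2)$. Suppose that either
\begin{enumerate}
\item[(a)] $\E e^{|W_t|/M}\le2$ for all $t$, and $J\ge\log n$; or
\item[(b)] $\|W_t\|_q\le M$ for all $t$ and some finite $q>2$, $J=\lceil(q-1)/2\rceil$, and $h^{q-1}\le n^{-1/2-\eta}$.
\end{enumerate}
Then
\[
\sqrt{T_2}\,(\hat\Delta_1-\Delta_1)/\sigma\ \xrightarrow{d}\ \mathcal N(0,1).
\]
\end{thm}

\begin{remark}\label{rk1}
In case (a), take $h^{-1}\asymp\log n$. By Proposition \ref{pr2}, (A4) then holds whenever $\sigma$ is bounded away from zero. This is so if the treated unit has an i.i.d.\ idiosyncratic error with a fixed normal or Student law, including the Cauchy law. The same tuning gives an error of order at most $(\log n)/\sqrt n$ for any noise, and at most $(\log n)^{1-\alpha/2}/\sqrt n$ for tail index $\alpha<2$. With uniformly integrable squared residuals, it gives the asymptotic variance of the difference of residual means. In case (b), $h=n^{-1/2+\eta}$ is admissible for $\eta\le(q-2)/(2q)$.
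\end{remark}

\begin{remark}
Unlike Theorem 3 of \cite{LL26}, Theorem \ref{th1} is centred at $\Delta_1$. Unlike their Theorem 6, it needs neither a correct candidate nor symmetry. It has no counterpart of their conditions on densities, eigenvalues, bounded controls or interior weights. Case (b) with $\zeta_t=0$ is the setting in which mean corrections already work. Theorem \ref{th1} does not contain their theorems in every respect. It concerns a modified estimator, asks for more than two moments of $W_t$, and requires $\E V_t$ to be the same in both periods. It thus does not cover a shift in the factor means, through which a correctly specified model could extrapolate.
\end{remark}

\subsection{Minimax rates when the errors have tail index below two}\label{sec32}

We next ask whether the logarithm can be removed, and what is possible without any independence. We normalize $M=1$ and replace (A3) by the following condition.
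\begin{enumerate}
\item[(A5)] The residual $U_t$ has the same law before and after treatment. For a fixed $\alpha\in[0,2)$, $\Pr(|U_t|>x)\le x^{-\alpha}/8$ for all $x\ge1$.
\end{enumerate}
The value $\alpha=0$ allows a fixed fraction of gross errors of arbitrary size. Table \ref{tab} lists four classes of effects. In every row, $r_n=A_n^{1-\alpha/2}/\sqrt n$.

\begin{table}[h]
\centering\footnotesize
\caption{Classes of effects, tuning parameters and minimax rates. Row 1 has $\alpha>0$ and $2\le q\le\infty$. Row 2 has $2\le q<\infty$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.5}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{clllll}\hline
Row & Size of $\Delta_{1t}$ & Relation to $U_t$ & $A_n$ & $J$ & $r_n$\\\hline
1 & $\|\Delta_{1t}\|_q\le1$ & arbitrary & $n^{1/(2+\alpha-2\alpha/q)}$ & $1$ & $A_n^{-\alpha(1-1/q)}$\\
2 & $\|\Delta_{1t}\|_q\le1$ & independent & $n^{1/(2q-\alpha)}$ & $\lceil(q-1)/2\rceil$ & $n^{-(q-1)/(2q-\alpha)}$\\
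3 & $\E e^{|\Delta_{1t}|}\le2$ & independent & $\log n$ & $\lceil A_n\rceil$ & $(\log n)^{1-\alpha/2}n^{-1/2}$\\
4 & $|\Delta_{1t}|\le1$ & independent & $\frac{\log n}{\log\log n}$ & $\lceil A_n\rceil$ & $\big(\frac{\log n}{\log\log n}\big)^{1-\alpha/2}n^{-1/2}$\\\hline
\end{tabular}
\end{table}

\begin{thm}\label{th2}
Fix a row of Table \ref{tab} and take $h=1/\{48\max(J,A_n)\}$. Along every sequence of distributions satisfying (A1), (A2), (A5) and that row,
\[
\tilde\Delta_1-\Delta_1=O_p(r_n).
\]
In rows 2 and 3, the same holds for $\hat\Delta_1$.
\end{thm}

\begin{thm}\label{th3}
Fix a row of Table \ref{tab}. There is $c>0$ such that, for all large $n$, every $T_1$ and every estimator $\check\Delta$,
\[
\sup\Pr\big(|\check\Delta-\Delta_1|\ge cr_n\big)\ge1/4 .
\]
The supremum is over serially independent data with $\bm X_t=\bm0$ and $\mu=0$ that are identically distributed within each period and satisfy (A5) and that row. The bound remains true if $U_t$ is given a suitable known symmetric density. For $\alpha>0$ this density does not depend on $n$, and in rows 1--3 it can be a rescaled Student $t_\alpha$ density.
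\end{thm}

\begin{remark}
Row 3 shows that the rate in Remark \ref{rk1} is optimal. Row 4 shows that the parametric rate is unattainable even for bounded effects and a known error law. Row 1 with $q=2$ asks only for a finite variance of the effects and gives the rate $n^{-\alpha/4}$. This is faster than $n^{1/\alpha-1}$ for every $\alpha\in(0,2)$, because $(\alpha-2)^2>0$. For $\alpha=1$ and bounded effects, the minimax rate is $n^{-1/3}$ under arbitrary dependence and $\{\log n/(n\log\log n)\}^{1/2}$ under independence.
\end{remark}

\section{Implementation details}

\subsection{Choice of the tuning parameters}

Once $\hat\mu$ is available, \eqref{est} takes $O(JT)$ operations and involves no optimization. In Theorem \ref{th1}(a) one can use $J=\lceil\log n\rceil$ and $h=1/(48MJ)$, neither of which depends on $\alpha$. If no bound $M$ is known, $h=1/(J\log\log n)$ satisfies \eqref{tune} for large $n$. This enlarges the error bounds in Remark \ref{rk1} by a factor of at most $\log\log n$. The numerical constants were chosen to simplify the proofs, and we make no claim about finite-sample performance.

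\subsection{A confidence interval for the ATE}

Let $B=\lfloor n^{\eta/2}\rfloor$; for the choices above we may take $\eta=2/5$. Divide $\mathcal I_d$ into $K_d=\lfloor n_d/B\rfloor$ consecutive blocks of length $B$ and a remainder. Define $\hat\psi_d$ by \eqref{psi} with $\hat\varphi_d$ in place of $\varphi_d$. Let $\hat Z_{dk}$ be the sum of $\hat\psi_d\{Y_{1t}-\hat\mu(\bm X_t)\}$ over the $k$th block. The batch-means variance estimator is
\[
\hat\sigma^2=\sum_{d=0}^1\frac n{n_d}\,\frac1{K_dB}\sum_{k=1}^{K_d}\hat Z_{dk}^2 .
\]

\begin{proposition}\label{pr3}
Under the conditions of Theorem \ref{th1}, $\hat\sigma/\sigma\to1$ in probability. Hence $\hat\Delta_1\pm z_{\gamma/2}\hat\sigma/\sqrt{T_2}$ covers $\Delta_1$ with probability tending to $1-\gamma$, where $z_{\gamma/2}$ is the upper $\gamma/2$ normal quantile.
\end{proposition}

\section*{Supplementary Material}

\subsection*{S.1\quad Preliminaries}

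\paragraph{Reduction to a fixed predictor.}
Replace $\hat\mu$ by a fixed member of $\mathcal G$ when it falls outside $\mathcal G$. Let $\mathcal D$ denote the data in $\mathcal I_0\cup\mathcal I_1$. Consider the total variation distance between the law of $(\hat\mu,\mathcal D)$ and the product of its marginals. It is at most the $\beta$-mixing coefficient at lag $\ell$. For finite $\mathcal G$, it also equals
\[
\frac12\sum_{\mu\in\mathcal G}\E\big|\Pr(\hat\mu=\mu\mid\mathcal D)-\Pr(\hat\mu=\mu)\big|\le|\mathcal G|\rho(\ell).
\]
By (A2) the distance tends to zero. We may therefore take $\hat\mu$ independent of $\mathcal D$ and condition on it. From now on, $\mu$ is an arbitrary deterministic sequence in $\mathcal G$.

\paragraph{Variance bounds.}
Let $\xi_t$ be a real square-integrable function of $R_t$ within one period. By (A1), its autocorrelation at lag $k$ is at most $C_0\lambda^k$ in absolute value. Hence, for any finite set $I$ and any $k\ge1$,
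\begin{equation}\label{mix}
\Var\Big(\sum_{t\in I}\xi_t\Big)\le C|I|\Var(\xi_t),\qquad
\Big|\Var\Big(\sum_{t=1}^k\xi_t\Big)-k\lrv(\xi_t)\Big|\le C\Var(\xi_t).
\end{equation}
In particular, $\lrv^{1/2}$ is a seminorm bounded by $C\|\cdot\|_2$.

\paragraph{Range of the characteristic functions.}
By \eqref{tune}, $M\omega_j\le1/24$. Under (A3),
\begin{equation}\label{near}
|\varphi_d(\omega_j)-1|\le M\omega_j+2\Pr(|\zeta_t|>M)+\omega_j\E|W_t|\le1/3 .
\end{equation}
The same bound holds for the characteristic functions of $\zeta_t$ and $W_t$. It does not use independence, so it also holds in the setting of Theorem \ref{th2}, with $U_t$ in place of $\zeta_t$.

\begin{lemma}\label{le1}
The weights in \eqref{weights} satisfy $|b_j|\le2(2j-1)^{-2}$, $\sum_j(2j-1)^2|b_j|\le C\sqrt J$, and
\begin{equation}\label{exact}
\sum_{j=1}^Jb_j(2j-1)^k=\mathrm I(k=1)\qquad\text{for odd }k<2J .
\end{equation}
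The function $p(x)=\sum_jb_j\sin\{(2j-1)x\}$ satisfies
\begin{equation}\label{approx}
|x-p(x)|\le2|x|\min(1,|x|)^{2J}\qquad\text{for all real }x .
\end{equation}
\end{lemma}

\begin{proof}
Put $y_j=(2j-1)^2$. Since $y_l-y_j=4(l-j)(l+j-1)$, formula \eqref{weights} says that $(2j-1)b_j=\prod_{l\ne j}y_l/(y_l-y_j)$. This is the value at zero of the $j$th Lagrange polynomial for the nodes $y_1,\ldots,y_J$, which proves \eqref{exact}. The Vandermonde system \eqref{exact} has a unique solution. So $p$ is the only linear combination of $\sin x,\sin3x,\ldots,\sin(2J-1)x$ that equals $x+O(x^{2J+1})$ at zero.

Write $\arcsin u=\sum_{k\ge0}c_ku^{2k+1}$, where $c_k>0$ and $\sum_kc_k=\pi/2$. The function $\sum_{k<J}c_k\sin^{2k+1}x$ is such a combination, so it equals $p$. For $|x|\le1$ this gives $|x-p(x)|\le(\pi/2)|x|^{2J+1}$. For all $x$ it gives $|p(x)|\le\arcsin|\sin x|\le\min(|x|,\pi/2)$. Together these prove \eqref{approx}.

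Finally, let $\gamma_j=y_j|b_j|$. Then $\gamma_1=\pi^{-1}\int_{-\pi}^\pi p(x)\sin x\,dx\le2$ and $\gamma_{j+1}/\gamma_j=(J-j)/(J+j)\le e^{-j/J}$. Thus $\gamma_j\le2e^{-j(j-1)/(2J)}$, which gives both bounds on the weights.
\end{proof}

For $t\in\mathcal I_d$, define
\[
s_d=\frac1h\sum_j|b_j|\,\big\|\min(1,\omega_j|R_t|)\big\|_2,\qquad D_{dj}=\hat\varphi_d(\omega_j)-\varphi_d(\omega_j).
\]

\begin{lemma}\label{le2}
Assume (A1), $|\varphi_d(\omega_j)-1|\le1/3$ for all $d,j$, and $J=o(n)$. Then $\hat\Delta_1$ and $\tilde\Delta_1$ change by $O_p\{(s_0+s_1)/\sqrt n\}$ when each $\hat\varphi_d$ is replaced by $\varphi_d$. Moreover,
\[
\Lambda(\hat\varphi_d)-\Lambda(\varphi_d)=\frac1{n_d}\sum_{t\in\mathcal I_d}\psi_d(R_t)+O_p\Big(\frac1{nh}\Big),\qquad
\sup_x|\hat\psi_d(x)-\psi_d(x)|=O_p\Big(\frac1{h\sqrt n}\Big).
\]
\end{lemma}

\begin{proof}
For $\omega>0$,
\begin{equation}\label{l2}
\|e^{\ii\omega R_t}-\varphi_d(\omega)\|_2\le\|e^{\ii\omega R_t}-1\|_2\le2\|\min(1,\omega|R_t|)\|_2 .
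\end{equation}
So \eqref{mix} gives $\E|D_{dj}|^2\le Cn^{-1}\E\min(1,\omega_j^2R_t^2)\le C/n$. By Chebyshev's inequality, $\max_{d,j}|D_{dj}|\le1/6$ with probability at least $1-CJ/n$. On that event, all $\varphi_d(\omega_j)$ and $\hat\varphi_d(\omega_j)$ lie in the disc $|z-1|\le1/2$. There the maps $\log z$, $1/z$ and $z_1/z_0$ have bounded first and second derivatives.

Consequently, the changes in the two estimators and $\sup_x|\hat\psi_d-\psi_d|$ are at most $Ch^{-1}\sum_{d,j}|b_j||D_{dj}|$. The linear term in $\Lambda(\hat\varphi_d)-\Lambda(\varphi_d)$ is $h^{-1}\sum_jb_j\im\{D_{dj}/\varphi_d(\omega_j)\}$, which is the stated average. The remainder is at most $Ch^{-1}\sum_j|b_j||D_{dj}|^2$. Taking expectations of these bounds and using $\sum_j|b_j|\le C$ completes the proof.
\end{proof}

\subsection*{S.2\quad Proofs of Propositions \ref{pr1} and \ref{pr2}}

\begin{proof}[Proof of Proposition \ref{pr1}]
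By scaling, take $M=1$.

(a) The function $\varphi$ is analytic for $|z|<1$. For $|z|\le1/2$ we have $|\varphi(z)-1|\le\E e^{|W|/2}-1\le\sqrt2-1$, and hence $|\log\varphi(z)|\le1$. On the real axis, $\arg\varphi=\im\log\varphi$ is odd. Cauchy's estimates therefore give
\[
\arg\varphi(\omega)=\sum_{k\text{ odd}}a_k\omega^k,\qquad a_1=\E W,\qquad|a_k|\le2^k .
\]
By \eqref{exact}, the terms with $k<2J$ contribute exactly $\E W$ to $\Lambda(\varphi)$. Since $2\omega_j\le4Jh\le1/12$, the other terms contribute at most
\[
h^{-1}\sum_j|b_j|\sum_{k>2J}(4Jh)^k\le CJ\,12^{-2J}.
\]

(b) Let $k=\lceil q\rceil-1\le2J$ and $P(z)=\sum_{l\le k}(\ii z)^l\E W^l/l!$. Then $|\varphi(\omega)-P(\omega)|\le2|\omega|^q$ for real $\omega$. Also $|P(z)-1|\le e^{1/3}-1<1/2$ for $|z|\le1/3$, so $\log P$ is analytic and bounded on that disc. For $|\omega|\le1/24$ we get $\log\varphi(\omega)=\log P(\omega)+O(|\omega|^q)$. Expanding $\log P$ shows that $\arg\varphi(\omega)$ is an odd polynomial of degree at most $k$, with linear coefficient $\E W$, plus an error of at most $C_q|\omega|^q$. By \eqref{exact},
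\[
|\Lambda(\varphi)-\E W|\le C_qh^{-1}\sum_j|b_j|\omega_j^q\le C_qh^{q-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr2}]
We have $\sigma\le Cv$ by \eqref{mix}. By \eqref{psi}, \eqref{near}, \eqref{l2} and Lemma \ref{le1},
\begin{equation}\label{psib}
\E\psi_d(R_t)=0,\qquad\sup_x|\psi_d(x)|\le C/h,\qquad v_d\le Cs_d .
\end{equation}

(a) For $0<\omega\le1/M$,
\[
\E\min(1,\omega^2\zeta_t^2)=2\omega^2\int_0^{1/\omega}x\Pr(|\zeta_t|>x)\,dx\le C\omega^\alpha,
\]
and $\E\min(1,\omega^2W_t^2)\le C\omega^2\le C\omega^\alpha$. Since $\alpha<2$, it follows without using independence that
\begin{equation}\label{sd}
s_d\le Ch^{\alpha/2-1}\sum_{j\ge1}j^{\alpha/2-2}\le Ch^{\alpha/2-1}.
\end{equation}

(b) Write
\[
\psi_d(R_t)=\frac{p(hR_t)-\E p(hR_t)}h+\frac1h\sum_jb_j\im\Big[\Big\{\frac1{\varphi_d(\omega_j)}-1\Big\}\big\{e^{\ii\omega_jR_t}-\varphi_d(\omega_j)\big\}\Big].
\]
By \eqref{approx}, the first term differs from $R_t-\E R_t$ in $L_2$ by at most $2\|R_t\min(1,h|R_t|)^2\|_2$. This tends to zero by uniform integrability. Each factor in braces has $L_2$ norm at most $C\omega_j$, and the first is nonrandom. So the second term has norm at most $Ch\sum_j(2j-1)^2|b_j|\le Ch\sqrt J\le C\sqrt h$. The claim follows from \eqref{mix}.

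(c) Differentiating \eqref{psi} gives $\E\psi_1'(R_t)=\sum_jb_j(2j-1)=1$. Let $\xi_t$ be the location score of the i.i.d.\ component, so that $\E\xi_t=0$ and $\E\xi_t^2=I$. Independence and integration by parts give $\E\{\psi_1(R_t)\xi_{t'}\}=\mathrm I(t=t')$. By the Cauchy--Schwarz inequality, $k^2\le kI\,\Var\{\sum_{t=1}^k\psi_1(R_t)\}$. Divide by $k^2$ and let $k\to\infty$.
\end{proof}

\subsection*{S.3\quad Proofs of Theorem \ref{th1} and Proposition \ref{pr3}}

By (A4), for each fixed $c>0$,
\begin{equation}\label{neg}
n^{-c}(1+v)=o(\sigma),\qquad n^{-c}(1+v^2)=o(\sigma^2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $\varphi_{\zeta,d}$ and $\varphi_{W,d}$ be the characteristic functions of $\zeta_t$ and $W_t$ on $\mathcal I_d$. Then $\varphi_d=\varphi_{\zeta,d}\varphi_{W,d}$, and at each $\omega_j$ both factors are within $1/3$ of one. Their principal arguments therefore add, so $\Lambda(\varphi_d)=\Lambda(\varphi_{\zeta,d})+\Lambda(\varphi_{W,d})$. Under either option in (A3), $\Lambda(\varphi_{\zeta,0})=\Lambda(\varphi_{\zeta,1})$. The means of $W_t$ in the two periods differ by $\Delta_1$. Proposition \ref{pr1} now gives, in both cases of the theorem,
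\[
\Lambda(\varphi_1)-\Lambda(\varphi_0)-\Delta_1=O(n^{-1/2-\eta}).
\]
Since $J\le C/h\le Cn^{1/2-\eta}$, Lemma \ref{le2} applies and yields
\begin{equation}\label{lin}
\sqrt n(\hat\Delta_1-\Delta_1)=\sum_{d=0}^1(-1)^{1-d}\frac{\sqrt n}{n_d}\sum_{t\in\mathcal I_d}\psi_d(R_t)+O_p(n^{-\eta}).
\end{equation}
The remainder is $o_p(\sigma)$ by \eqref{neg}.

We apply Bernstein's blocking argument with the blocks of Section 4.2. Delete the remainder of each $\mathcal I_d$ and the last $g=\lceil\log^2n\rceil$ terms of each block. At most $n_dg/B+B\le Cn_dg/B$ terms are deleted from $\mathcal I_d$. By \eqref{mix}, their contribution to \eqref{lin} has variance at most $Cv^2g/B=o(\sigma^2)$.

There are at most $2n^2$ shortened blocks, separated by at least $g$ periods. Removing one block at a time shows that the characteristic function of their total differs from the product of their characteristic functions by at most $Cn^2\rho(g)\to0$, uniformly in the argument. We may thus replace their contributions to \eqref{lin} by independent copies. By \eqref{psib}, these are centred and bounded by $C\sqrt nB/(n_dh)\le Cn^{-\eta/2}=o(\sigma)$. By \eqref{mix}, their variances sum to
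\[
\sum_d\frac n{n_d^2}K_d\{(B-g)\sigma_d^2+O(v_d^2)\}=\sigma^2+O(v^2g/B)=\sigma^2\{1+o(1)\}.
\]
Lindeberg's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr3}]
Define $Z_{dk}$ and $\bar\sigma^2$ like $\hat Z_{dk}$ and $\hat\sigma^2$, but with $\psi_d$ in place of $\hat\psi_d$. The triangle inequality and Lemma \ref{le2} give
\[
|\hat\sigma-\bar\sigma|\le C\sqrt B\max_d\sup_x|\hat\psi_d-\psi_d|=O_p(n^{-3\eta/4})=o_p(\sigma).
\]
By \eqref{mix}, $\E\bar\sigma^2=\sigma^2+O(v^2/B)$. By \eqref{psib} and \eqref{mix}, $\E Z_{dk}^4\le C(B/h)^2Bv_d^2$. The correlations of the sequence $(Z_{dk}^2)_k$ are summable uniformly in $n$, by (A1). Hence
\[
\Var\Big(\frac1{K_dB}\sum_kZ_{dk}^2\Big)\le\frac{CB^2v_d^2}{n_dh^2}\le Cn^{-\eta}v_d^2 .
\]
Thus $\bar\sigma^2=\sigma^2+O(v^2/B)+O_p(n^{-\eta/2}v)$, which is $\sigma^2\{1+o_p(1)\}$ by \eqref{neg}. The coverage statement follows from Theorem \ref{th1}.
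\end{proof}

\subsection*{S.4\quad Proof of Theorem \ref{th2}}

In every row, $h\asymp1/A_n$, $\E|\Delta_{1t}|\le1$ and $\E\Delta_{1t}^2\le2$. By Lemma \ref{le2} and \eqref{sd}, each estimator is within $O_p(h^{\alpha/2-1}/\sqrt n)=O_p(r_n)$ of its population version. It remains to bound the distance from that version to $\Delta_1$.

\emph{Rows 2--4.} Here $\varphi_1/\varphi_0$ is the characteristic function of $\Delta_{1t}$. The population version of $\tilde\Delta_1$ is therefore $h^{-1}\E p(h\Delta_{1t})$. By \eqref{approx}, its distance from $\Delta_1$ is at most
\[
2\E\big\{|\Delta_{1t}|\min(1,h|\Delta_{1t}|)^{2J}\big\}.
\]
In row 2, this is at most $2h^{q-1}=O(r_n)$. In row 3, it is at most $2(2J+1)!\,h^{2J}\le2(3Jh)^{2J}\le2\cdot16^{-2J}=o(r_n)$. In row 4, it is at most $2J^{-2J}=n^{-2+o(1)}=o(r_n)$. For $\hat\Delta_1$ in rows 2 and 3, the required bound follows from additivity of $\Lambda$ and Proposition \ref{pr1}.

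\emph{Row 1.} Now $J=b_1=1$. Write $(U,\Delta)$ for a post-treatment pair $(U_t,\Delta_{1t})$. By (A5), $\varphi_1(h)-\varphi_0(h)=\E\{e^{\ii h(U+\Delta)}-e^{\ii hU}\}$. Hence
\begin{equation}\label{dep}
\frac1h\im\frac{\varphi_1(h)}{\varphi_0(h)}-\Delta_1=\E\bigg[\Delta\int_0^1\Big\{\re\frac{e^{\ii h(U+u\Delta)}}{\varphi_0(h)}-1\Big\}du\bigg].
\end{equation}
Put $\chi(x)=\min(1,h^2x^2)$, and let $U'$ be an independent copy of $U$. Then
\[
\re\frac{e^{\ii hx}}{\varphi_0(h)}=\frac{\E\cos h(x-U')}{\E\cos h(U-U')},\qquad0\le1-\cos h(x-y)\le4\{\chi(x)+\chi(y)\}.
\]
The denominator is $|\varphi_0(h)|^2\ge4/9$. So the term in braces in \eqref{dep} is at most $C\{\chi(U)+\chi(\Delta)+\E\chi(U)\}$ in absolute value. Since $0\le\chi\le1$, H\"older's inequality bounds the absolute value of \eqref{dep} by
\[
C\|\Delta\|_q\{\E\chi(U)+\E\chi(\Delta)\}^{1-1/q}\le Ch^{\alpha(1-1/q)}=O(r_n).
\]
This proves the theorem.\qed

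\subsection*{S.5\quad Proof of Theorem \ref{th3}}

We use Le Cam's two-point method. In each row we give two distributions with the same error density $f$, so that their pre-treatment laws agree. Their ATEs will differ by at least $cr_n$, and their $\chi^2$ divergence for one post-treatment observation will be at most $1/(2n)$. The total variation distance between the two samples is then at most $\frac12(e^{1/2}-1)^{1/2}<1/2$. Under one of them, any estimator misses the ATE by at least half the difference with probability at least $1/4$. Below, $A\asymp A_n$ tends to infinity, and $c_0\le1/2$ is a small constant chosen last.

\emph{The error density.} Let $\kappa$ be a symmetric Schwartz probability density with compactly supported Fourier transform. The normalized square of the Fourier transform of a smooth even bump function is an example. Six integrations by parts in the inversion formula give $(1+x^6)|\kappa^{(k)}(x)|\le C^{k+1}$ for all $k\ge0$.

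For $\alpha>0$, let $f$ be the convolution of $\kappa$ with the Student $t_\alpha$ density, rescaled so that $\Pr(|U_t|>x)\le x^{-\alpha}/16$ for $x\ge1$. Using $1+|x|\le(1+|x-y|)(1+|y|)$ in the convolution integrals gives
\begin{equation}\label{f1}
f(x)\asymp(1+|x|)^{-1-\alpha},\qquad|f'(x)|\le Cf(x)/(1+|x|),
\end{equation}
and
\begin{equation}\label{f2}
|f^{(k)}(x-y)|\le C^{k+1}(1+|y|)^3f(x)\qquad\text{for all }k\ge0 .
\end{equation}
The derivative is placed on the Student density for \eqref{f1} and on $\kappa$ for \eqref{f2}.

For $\alpha=0$, let $f_*$ be the density just constructed for $\alpha=1$, and take
\[
f(x)=\tfrac{15}{16}f_*(x)+\tfrac1{16}A^{-1}f_*(x/A).
\]
This satisfies (A5). It also satisfies \eqref{f2}, uniformly in $A\ge1$, because both components do.

Let $Q_A$ be the uniform distribution on $[0,A]$. For every $\alpha\in[0,2)$,
\begin{equation}\label{f3}
f*Q_A\le CA^\alpha f .
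\end{equation}
Indeed, for $|x|\le2A$ we have $f*Q_A(x)\le1/A$ and $f(x)\ge cA^{-1-\alpha}$. For $|x|>2A$ and $y\in[0,A]$, we have $|x-y|\ge|x|/2$ and hence $f(x-y)\le Cf(x)$. Rows 1--3 use only \eqref{f1} and \eqref{f3}, which a rescaled Student density also satisfies.

\emph{Row 1.} Let $A=A_n$ and $\tau=c_0A^{\alpha/q}$. Let $\theta$ be a nonzero smooth function supported in $[1,2]$ with $0\le\theta\le1$. We compare $\Delta_{1t}=0$ with $\Delta_{1t}=\tau\theta(U_t/A)$. In the second case, $\|\Delta_{1t}\|_q\le\tau A^{-\alpha/q}\le1$ and $\Delta_1\ge c\tau A^{-\alpha}=cc_0r_n$.

Since $\tau/A\to0$, the map $x\mapsto x'=x+\tau\theta(x/A)$ is eventually an increasing diffeomorphism of $[A,2A]$. It is the identity elsewhere. The post-treatment density $\tilde f$ satisfies $\tilde f(x')=f(x)/\{1+\tau\theta'(x/A)/A\}$. By \eqref{f1}, $\tilde f/f=1+O(\tau/A)$ on $[A,2A]$. The $\chi^2$ divergence is therefore at most $C(\tau/A)^2A^{-\alpha}=Cc_0^2/n$.

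\emph{Rows 2 and 3.} Let $\delta_x$ be the point mass at $x$, and put
\[
a=c_0A^{-\alpha/2}n^{-1/2},\qquad\nu_A=a(Q_A-\delta_0).
\]
We compare independent effects with laws $\delta_0$ and $\delta_0+\nu_A$. By \eqref{f3}, the $\chi^2$ divergence is
\begin{equation}\label{chi}
\int\frac{(f*\nu_A)^2}f\le a^2\int\frac{(f*Q_A)^2}f\le Ca^2A^\alpha=\frac{Cc_0^2}n .
\end{equation}
The ATEs differ by $aA/2\asymp r_n$. In row 2 take $A=A_n$, so that $\E|\Delta_{1t}|^q\le aA^q=c_0$. In row 3 take $A=\frac12\log n$, so that $\E e^{|\Delta_{1t}|}\le1+ae^A\le2$.

\emph{Row 4.} The measure $\nu_A$ is no longer admissible, so we replace it by a measure on $[0,1]$ with the same low-order moments. For an integer $L\ge1$, let $P_0,\ldots,P_L$ be the Lagrange polynomials for the nodes $0,1/L,\ldots,1$. Define
\[
\nu=\sum_{l=0}^L\Big(\int P_l\,d\nu_A\Big)\delta_{l/L}.
\]
Then $\nu$ and $\nu_A$ give the same integral to every polynomial of degree at most $L$. In particular, $\nu$ has total mass zero and first moment $aA/2$. For $y\in[0,A]$,
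\[
\sum_l|P_l(y)|\le\sum_l\frac{(AL)^L}{l!\,(L-l)!}=\frac{(2AL)^L}{L!}\le(2eA)^L .
\]
So the total variation norm of $\nu$ satisfies $\|\nu\|\le2a(2eA)^L$.

Expand $y\mapsto f(x-y)$ at $y=0$ to order $L$. The polynomial part integrates to zero against $\nu-\nu_A$. Bounding the remainder by \eqref{f2} gives
\begin{align*}
|f*(\nu-\nu_A)(x)|&\le\frac{C^{L+2}}{(L+1)!}\big\{8\|\nu\|+2aA^{L+1}(1+A)^3\big\}f(x)\\
&\le aA^4(C_1A/L)^Lf(x),
\end{align*}
where $C_1\ge1$ depends only on $\alpha$. Choose $L=\lceil eC_1A\rceil$. The last expression is then at most $aA^4e^{-A}f(x)\le Caf(x)$. Next choose $A=c_1\log n/\log\log n$, with $c_1$ so small that $(2eA)^L\le\sqrt n$ for large $n$. Then $\|\nu\|\le2c_0\le1$.

Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition, and put
\[
G_\pm=(1-\|\nu\|/2)\delta_0+\nu^\pm .
\]
These are probability distributions on $[0,1]$ whose means differ by $aA/2\asymp r_n$. Take them as the laws of the independent effects. Since $f*G_-\ge f/2$, the preceding bound and \eqref{chi} show that the $\chi^2$ divergence is at most
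\[
2\int\frac{(f*\nu)^2}f\le4\int\frac{(f*\nu_A)^2}f+Ca^2\le\frac{Cc_0^2}n .
\]
In all four rows, a sufficiently small $c_0$ makes the divergence at most $1/(2n)$.\qed

\end{document}
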